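# Co-Training and Expansion: A Proof by a Single Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Blum and Yang showed that iterative co-training succeeds whenever the distribution of positive examples is $\epsilon$-expanding and each view can be learned from positive data only. Their argument treats small and large confident sets separately, with a lemma and a count of rounds for each.

We give a proof with no cases and no phases. It follows one number, the odds against a positive example being covered, and shows that this number obeys the same linear inequality in every round. The algorithm, the assumptions, and the accuracy and confidence parameters are unchanged. The proof shows that $\lceil\frac{3}{\epsilon}\ln\frac{2}{\rho_{init}\epsilon_{fin}}\rceil$ rounds suffice to pass from coverage $\rho_{init}$ to error $\epsilon_{fin}$. This implies the original bound, and an example shows that its order is tight for this algorithm.

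## 1 Introduction

Co-training, introduced by Blum and Mitchell [3], applies when every example comes in two views, either of which determines the label. One keeps a classifier for each view. An unlabeled example that either classifier recognizes becomes training data, so that a small region of confidence can spread from round to round. The first analyses assumed that the views are independent given the label [3, 6] or only weakly dependent [1]. Balcan, Blum and Yang [2] proved that, for learners that make no false positives, it is enough for the positive distribution to *expand*. Expansion conditions have since been used for multi-view active learning [10], disagreement-based learning [11], self-training [12] and weak-to-strong generalization [7]. Those results concern other algorithms or assumptions, and the argument in [2] is the only proof of its theorem that we know.

That argument follows the probability $p$ that *both* views are confident. The definition of expansion involves the minimum of two probabilities, and [2] proves one lemma for each way the minimum can be attained. The rounds are then counted in two phases: first $p$ grows geometrically until it passes $1/2$, and then $1-p$ is halved repeatedly. The second lemma is applied only while $1-p\ge\epsilon_{fin}$. Since retraining can shrink the confident sets and the stopping time is fixed in advance, a full write-up must also check that the target accuracy is kept once it is reached.

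Our contribution is to replace all of these steps by one inequality. Let $u$ be the probability that *some* view is confident, and let $r=(1-u)/u$. We show that a successful round, from any starting point, gives

$$r_{new}-\frac{\epsilon_{fin}}{2}\;\le\;\frac{1}{1+\epsilon/2}\left(r_{old}-\frac{\epsilon_{fin}}{2}\right).$$

The theorem follows by iteration. One inequality can serve for both phases because $r\approx 1/u$ when $u$ is small and $r\approx 1-u$ when $u$ is near $1$.

The ingredients are old. The union bound on the two learners' errors is from [2]. Replacing a minimum by a product is the usual passage from conductance to sparsest cut (see, e.g., [8]). The substitution $r=(1-u)/u$ is the classical way to turn logistic growth into exponential decay [4], and reciprocals likewise linearize the discrete Beverton–Holt model (see, e.g., [5]). A contraction with an error floor is also stated by Pan and Woodard [9], for a different co-training algorithm under conditional independence. What we add is the observation that, under expansion alone, both the gain from expansion and the loss from imperfect learning are affine in $r$.

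Section 2 recalls the model, and Section 3 gives the proof, which uses no outside results. Section 4, which the proof does not need, shows that the number of rounds has the right order.

## 2 Notation, Definitions, and Assumptions

The model is that of [2]. Examples $\langle x_1,x_2\rangle$ are drawn from a distribution $D$ on $X_1\times X_2$. View $j\in\{1,2\}$ has a positive region $X_j^+\subseteq X_j$, and with probability one $x_1\in X_1^+$ if and only if $x_2\in X_2^+$. An example is positive when both hold, and $D^+$ is $D$ conditioned on being positive. Throughout, $\Pr$ refers to $D^+$.

A hypothesis for view $j$ is a *confident set* $S_j\subseteq X_j$, consisting of the points it declares positive. We write $\mathbf S_j$ for the event $x_j\in S_j$. The *coverage* of a pair $S=(S_1,S_2)$ is $\Pr(\mathbf S_1\vee\mathbf S_2)$. We are given an initial pair $S^0$ with $S_j^0\subseteq X_j^+$ and coverage at least $\rho_{init}>0$. (If the initial mass is at least $\rho_{init}$ under $D$, then it is so under $D^+$ too.)

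### 2.1 Assumption on the base learners

Each view has a hypothesis class $H_j$ containing $X_j^+$, and an algorithm $\mathcal A_j$ that *learns from positive data only*. This means the following. Given an accuracy parameter $\eta$, a confidence parameter $\delta$, and samples from any distribution on $X_j^+$, the algorithm returns a set $h\in H_j$ with $h\subseteq X_j^+$. With probability at least $1-\delta$, this set has mass at least $1-\eta$ under that distribution.

### 2.2 Assumption on the distribution

**Definition 1 ([2])** *Let $0<\epsilon\le1$.¹ The distribution $D^+$ is **$\epsilon$-expanding with respect to $H_1\times H_2$** if all sets of the form $S_j=h_j\cap X_j^+$, with $h_j\in H_j$, satisfy*

$$\Pr(\mathbf S_1\oplus\mathbf S_2)\;\ge\;\epsilon\min\left[\Pr(\mathbf S_1\wedge\mathbf S_2),\ \Pr(\overline{\mathbf S_1}\wedge\overline{\mathbf S_2})\right].$$

Here $\oplus$ is exclusive or. We apply the definition only to sets returned by the learners, so the initial sets need not belong to $H_1$ and $H_2$.

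## 3 The Main Result

Assume that the learners are as in Section 2.1 and that $D^+$ satisfies Definition 1. Fix $\epsilon_{fin},\delta_{fin}\in(0,1)$.

The algorithm of [2] works as follows. In round $i=1,\dots,N$, it draws fresh unlabeled examples from $D$ and keeps those satisfying $\mathbf S_1^{i-1}\vee\mathbf S_2^{i-1}$. It passes their $j$th views to $\mathcal A_j$ as positive data, and $\mathcal A_j$ returns $S_j^i$. The final predictor says "positive" exactly when $\mathbf S_1^N\vee\mathbf S_2^N$ holds.

For a pair $S$ of positive coverage, define the *odds against coverage* by

$$r(S)=\frac{1}{\Pr(\mathbf S_1\vee\mathbf S_2)}-1 .$$

We first bound the effect of one round.

**Lemma 1** *Let $S$ have positive coverage. For $j=1,2$, suppose that $T_j\in H_j$, $T_j\subseteq X_j^+$, and $\Pr(\mathbf T_j\mid\mathbf S_1\vee\mathbf S_2)\ge1-\epsilon\,\epsilon_{fin}/8$. Then $T=(T_1,T_2)$ has positive coverage, and*

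$$\left(1+\frac\epsilon2\right)\left(r(T)-\frac{\epsilon_{fin}}2\right)\;\le\;r(S)-\frac{\epsilon_{fin}}2 .$$

**Proof:** Let $p=\Pr(\mathbf T_1\wedge\mathbf T_2)$, $u=\Pr(\mathbf T_1\vee\mathbf T_2)$ and $\beta=\epsilon\,\epsilon_{fin}/4$. A union bound over the two views gives

$$u\;\ge\;p\;\ge\;(1-\beta)\Pr(\mathbf S_1\vee\mathbf S_2)\;>\;0. \tag{1}$$

Expansion gives $u-p\ge\epsilon\min[p,\,1-u]\ge\epsilon\,p(1-u)$. Dividing by $pu$, we get

$$\frac1p\;\ge\;\frac1u+\epsilon\,\frac{1-u}{u}\;=\;1+(1+\epsilon)\,r(T). \tag{2}$$

Using (1), then (2), and then $\beta(1+\epsilon)\le\epsilon/2$,

$$1+r(S)\;\ge\;\frac{1-\beta}{p}\;\ge\;1-\beta+(1-\beta)(1+\epsilon)\,r(T)\;\ge\;1-\beta+\left(1+\frac\epsilon2\right)r(T).$$

Subtracting $1+\epsilon_{fin}/2$ from both ends gives the claim. ∎

**Theorem 1** *Let $N\ge\frac3\epsilon\ln\frac{2}{\rho_{init}\,\epsilon_{fin}}$ be an integer. Run $N$ rounds of co-training, calling $\mathcal A_1$ and $\mathcal A_2$ with accuracy parameter $\frac{\epsilon\,\epsilon_{fin}}8$ and confidence parameter $\frac{\delta_{fin}}{2N}$. With probability at least $1-\delta_{fin}$, the final predictor has error at most $\epsilon_{fin}$, under both $D^+$ and $D$.*

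**Proof:** Confident sets lie in the positive regions, so round $i$ trains on $D^+$ conditioned on $\mathbf S_1^{i-1}\vee\mathbf S_2^{i-1}$. Call the round successful if $S=S^{i-1}$ and $T=S^i$ satisfy the hypotheses of Lemma 1. Given any history of successful rounds, $S^{i-1}$ has positive coverage, and round $i$ fails with probability at most $2\cdot\frac{\delta_{fin}}{2N}$. Hence all $N$ rounds succeed with probability at least $1-\delta_{fin}$.

In that event we apply Lemma 1 $N$ times. Since $r(S^0)\le1/\rho_{init}$ and $1+\epsilon/2\ge e^{\epsilon/3}$,

$$r(S^N)-\frac{\epsilon_{fin}}2\;\le\;\frac{r(S^0)-\epsilon_{fin}/2}{(1+\epsilon/2)^N}\;\le\;\frac{e^{-\epsilon N/3}}{\rho_{init}}\;\le\;\frac{\epsilon_{fin}}2 .$$

The predictor errs only on uncovered positive examples, so its error is at most $1-\Pr(\mathbf S_1^N\vee\mathbf S_2^N)\le r(S^N)\le\epsilon_{fin}$. ∎

Because $\ln(2/\rho_{init})\le1/\rho_{init}$, the least admissible $N$ is $O\big(\frac1\epsilon\log\frac1{\epsilon_{fin}}+\frac1\epsilon\cdot\frac1{\rho_{init}}\big)$. This gives Theorem 1 of [2] in full. The logarithmic dependence on $1/\rho_{init}$ is better than the one stated there, although it is implicit in the geometric growth of their first phase.

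The argument in [2] also shows that each view alone becomes accurate, and so does ours. If $N\ge1+\frac3\epsilon\ln\frac4{\rho_{init}\epsilon_{fin}}$, the same calculation gives $r(S^{N-1})\le\frac34\epsilon_{fin}$. Then (1) gives $\Pr(\mathbf S_1^N\wedge\mathbf S_2^N)\ge(1-\beta)(1-\frac34\epsilon_{fin})\ge1-\epsilon_{fin}$.

## 4 Tightness of the Number of Rounds

One might expect that replacing the minimum by a product wastes rounds. The following example shows that, in the worst case, the whole analysis loses only a constant factor.

**Proposition 1** *Let $0<\epsilon\le1$, let $a,b\ge0$ be integers, and put $\rho_{init}=\frac12(1+\epsilon)^{-a}$ and $\epsilon_{fin}=\frac14(1+\epsilon)^{-b}$. There is an instance satisfying the assumptions of Section 2 on which the algorithm needs more than $a+b\ge\frac1\epsilon\ln\frac1{8\rho_{init}\epsilon_{fin}}$ rounds to reach error $\epsilon_{fin}$.*

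**Proof:** Let $X_1$ be the even integers and $X_2$ the odd integers, with every point labeled positive. The examples are the edges of the path on $\mathbb Z$. For $k\ge0$, give each of $\{k,k+1\}$ and $\{-k,-k-1\}$ mass $\frac\epsilon2(1+\epsilon)^{-k-1}$. The edges to the right of $k$ then have total mass $\frac12(1+\epsilon)^{-k}$, as do those to the left of $-k$. So the mass of each edge is $\epsilon$ times the total mass beyond it, as seen from $0$.

To check expansion, let $U=S_1\cup S_2$. If $0\notin U$, every edge with both ends in $U$ lies beyond an edge with exactly one end in $U$. Summing over edges of the latter kind gives $\Pr(\mathbf S_1\oplus\mathbf S_2)\ge\epsilon\Pr(\mathbf S_1\wedge\mathbf S_2)$. If $0\in U$, the same argument for the complement of $U$ gives $\Pr(\mathbf S_1\oplus\mathbf S_2)\ge\epsilon\Pr(\overline{\mathbf S_1}\wedge\overline{\mathbf S_2})$.

Let $H_j$ consist of the sets $\{x\in X_j:x\le t\}$ for $t\in\mathbb Z\cup\{\infty\}$, and let $\mathcal A_j$ take $t$ to be the largest of its $m$ samples. Its output has mass below $1-\eta$ with probability at most $(1-\eta)^m$, so it learns from positive data only.

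Let the initial confident points be the integers below $-a$. Their coverage is $\rho_{init}$. Each round raises the largest confident integer by at most one. After at most $a+b$ rounds, all confident integers are therefore below $b$. The edges to the right of $b$ are still uncovered, and their mass is $2\epsilon_{fin}$. ∎

## 5 Conclusions

The co-training theorem of Balcan, Blum and Yang follows from one linear inequality for the odds against coverage. Expansion contracts these odds, and imperfect learning adds a small term that determines the error floor. Growth from a small seed, decay of the final error, and stability at the target accuracy all follow from this inequality, and the resulting number of rounds has the right order for the algorithm.

## Footnotes

¹ The normalization $\epsilon\le1$ is implicit in [2]. The proof of Lemma 1 there uses $(1-\epsilon/4)(1+\epsilon)\ge1+\epsilon/2$, which for positive $\epsilon$ is equivalent to it. A distribution that expands with a larger constant also expands with $\epsilon=1$.
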